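# Rational Closure in $\mathcal{SROEL}$ Is Not Definable in Stratified Datalog without Order or Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the rational closure of a knowledge base in $\mathcal{SROEL}(\sqcap,\times)$ with typicality can be computed by a fixed Datalog program with stratified negation that is given nothing but the axioms. Rational entailment has such a program, even without negation, whereas the stratified program of Giordano and Theseider Dupré for the closure also uses integers. We show that without order or arithmetic no such program exists, already for knowledge bases with no roles and no individuals. Moreover, any such program that derives the whole closure also derives contradictory typical properties for some satisfiable concept. The properties of finite ranks that these programs can define on role-free knowledge bases are exactly those that ignore differences between ranks above a constant. The proof constructs finite partial orders on which stratified programs cannot compare heights. For role-free knowledge bases with a graded concept hierarchy, we show that the integers can be eliminated.

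## 1 Introduction

Exceptions are common in ontologies, and the rational closure of Lehmann and Magidor [18] is one of the main ways of handling them in Description Logics (DLs) [2,8]. One reason is its cost: for several lightweight DLs it can be computed in polynomial time [3,4,9]. Classical reasoning in these logics also has a declarative form, in which the axioms are written as facts and a fixed Datalog program derives their consequences [16].

Giordano and Theseider Dupré [9] bring this approach to the logic $\mathcal{SROEL}(\sqcap,\times)^{\mathbf R}\mathbf T$, which has a typicality operator $\mathbf T$. They give a Datalog calculus for rational entailment and extend it to the rational closure. The extension adds two things. The first is stratified negation, and some form of negation is unavoidable since the closure is nonmonotonic. The second is a counter. A bound $N$ is computed outside the program, rule (C1) generates the integers $0,\dots,N$, and rules (C4), (C8) and (C11) use the predecessor operation.

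In this paper we ask whether the counter is needed. There is reason to expect that it is not. The closure is a set of inclusions and mentions no numbers. Furthermore, the calculus for rational entailment already computes a typicality order between concepts. For knowledge bases (KBs) without roles and individuals, this order has chains at least as long as the largest finite rank. One could try to count along these chains.

We prove that this works when the order is graded, and that in general no stratified program without order or arithmetic defines the rational closure. The negative result holds for propositional Horn KBs, and therefore for every DL that contains them. It extends to every refinement of the closure that avoids contradictory conclusions. We also determine what these programs can say about finite ranks in such KBs: they can compare a rank with a constant, take Boolean combinations of these tests, and nothing more. None of this conflicts with [9]; it shows that the integers used there supply expressive power that stratified negation lacks.

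The main step is a result about finite partial orders: stratified Datalog cannot decide which of two elements has the greater height. To prove it we build finite orders with an extension property. On these orders, every stratified program is insensitive to the lengths of chains beyond some threshold.

## 2 Rational closure and its Datalog encoding

We recall the notions of [9] for the fragment that we need. A *name* is a concept name or $\top$. A *role-free KB* is a finite set of inclusions of the forms
$$A\sqsubseteq B,\qquad A\sqcap A'\sqsubseteq B,\qquad A\sqsubseteq\bot,\qquad \mathbf T(A)\sqsubseteq B,$$
where $A,A',B$ are names. These are simple KBs in the normal form of [9], with empty RBox and ABox. Inclusions of the first three forms are *strict*. An inclusion of the last form is a *default* with *antecedent* $A$.

A ranked interpretation has a nonempty domain, assigns a subset to each concept name, and gives each element a degree in a well-ordered set. The instances of $\mathbf T(A)$ are the instances of $A$ of least degree. We write $K\models\alpha$, and say that $K$ *rationally entails* $\alpha$, if $\alpha$ holds in all ranked models of $K$.

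For a set $X$ of antecedents, let $K[X]$ consist of the strict inclusions of $K$ and the defaults with antecedent in $X$. A name $C$ is *exceptional* for $K[X]$ if $K[X]\models\mathbf T(\top)\sqcap C\sqsubseteq\bot$. Let $X_0$ be the set of all antecedents, and let $X_{i+1}$ be the set of members of $X_i$ that are exceptional for $K[X_i]$. Then $rank(C)$ is the least $i$ such that $C$ is not exceptional for $K[X_i]$, or $\infty$ if there is none. Thus $X_i$ consists of the antecedents of rank at least $i$.

**Definition 1 (Rational closure [9]).** The inclusion $\mathbf T(C)\sqsubseteq D$ is in the *rational closure* of $K$ if $rank(C)=\infty$, or if $rank(C)=i$ and $K[X_i]\models \mathbf T(\top)\sqcap C\sqsubseteq D$.

Let $cl_X(C)$ be the least set of names that contains $C$ and $\top$ and is closed under the inclusions of $K[X]$ with a name on the right, reading $\mathbf T(A)\sqsubseteq B$ as $A\sqsubseteq B$. A set of names *clashes* if it contains some $A$ with $A\sqsubseteq\bot$ in $K$. The following facts are standard.

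**Lemma 1.** *Let $K$ be role-free.*

1. *$C$ is exceptional for $K[X]$ iff $cl_X(C)$ clashes. If it does not clash, then $K[X]\models\mathbf T(\top)\sqcap C\sqsubseteq D$ iff $D\in cl_X(C)$.*
2. *Every antecedent of finite rank has an instance in some model of $K$.*

*Proof.* (1) An instance of $\mathbf T(\top)\sqcap C$ is typical for every name it belongs to, so it belongs to all of $cl_X(C)$. If this set does not clash, a single element belonging to exactly these names is a model of $K[X]$.

(2) For each antecedent $C$ of finite rank $i$, take an element $e_C$ of degree $i$ belonging to exactly the names in $cl_{X_i}(C)$. The strict inclusions hold. Suppose that $e_C$ is a typical instance of an antecedent $D$. Then $cl_{X_i}(D)\subseteq cl_{X_i}(C)$, so $D$ has finite rank and $e_D$ exists. Typicality gives $i\le rank(D)$. Hence $D\in X_i$, and $e_C$ satisfies the defaults of $D$. ∎

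As in [9], $K$ is represented by a set $\Pi_K$ of facts. The four forms of inclusions become $subClass(A,B)$, $subConj(A,A',B)$, $bot(A)$ and $subTyp(A,B)$. In addition there are the fact $top(\top)$, a fact $cls(A)$ for each name, and a fact $auxtc(aux_C,C)$ for each antecedent $C$ and for $C=\top$.

From now on, a *program* is a finite set of function-free Datalog rules with stratified negation, evaluated stratum by stratum. It may use constants, equality and inequality, and any number of strata, variables and auxiliary predicates. It has no built-in order, arithmetic or aggregates. A program *defines the rational closure* on a class of KBs if, for each $K$ in the class, each antecedent $C$ and each name $D$ of $K$, it derives $inrc(C,D)$ from $\Pi_K$ exactly when $\mathbf T(C)\sqsubseteq D$ is in the closure.

## 3 From ranks to heights

Let $G=(V,<)$ be a finite strict partial order. The *height* $ht(v)$ is the largest $h$ for which there is a chain $v_0<\dots<v_h=v$. We associate with $G$ a role-free KB $K_G$. It contains $F\sqsubseteq\bot$ and the following inclusions, where $u,v$ range over $V$:

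(a) $\mathbf T(A_u)\sqsubseteq N_u$;

(b) $A_v\sqsubseteq A_u$ and $A_v\sqcap N_u\sqsubseteq F$, whenever $u<v$;

(c) $Q_{uv}\sqsubseteq A_u$, $\ Q_{uv}\sqsubseteq A_v$ and $\mathbf T(Q_{uv})\sqsubseteq Q_{uv}$;

(d) $Q_{uv}\sqcap N_u\sqsubseteq B_{uv}$ and $B_{uv}\sqcap N_v\sqsubseteq F$.

By (a) and (b), $A_v$ is an exceptional subclass of $A_u$ when $u<v$. By (c) and (d), $Q_{uv}$ is a subclass of both $A_u$ and $A_v$ which cannot inherit both typical properties. The trivial default in (c) only serves to make $Q_{uv}$ an antecedent.

**Proposition 1.** *In $K_G$ all antecedents have finite rank, and $rank(A_v)=ht(v)$. If $ht(u)>ht(v)$, the rational closure contains $\mathbf T(Q_{uv})\sqsubseteq N_u$ and $\mathbf T(Q_{vu})\sqsubseteq N_u$.*

*Proof.* Apart from $\top$ and possibly $F$, the set $cl_X(A_v)$ consists of the $A_w$ with $w\le v$ and the $N_w$ with $w\le v$ and $A_w\in X$. It clashes iff $A_w\in X$ for some $w<v$. By induction, $A_v\in X_i$ iff $ht(v)\ge i$. Once $X_i$ contains no $A_w$, no $N_w$ is derived and no antecedent is exceptional.

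Let $h=ht(u)>ht(v)$, and let $Q$ be $Q_{uv}$ or $Q_{vu}$. For $i<h$, the set $cl_{X_i}(Q)$ includes $cl_{X_i}(A_u)$ and clashes. Among the $A_w$ with $w\le u$ or $w\le v$, only $A_u$ is in $X_h$, and none has $w>u$. So $N_u$ is the only $N_w$ in $cl_{X_h}(Q)$, and this set does not clash. Lemma 1 gives the claim. ∎

A program $\Pi$ on KBs can be turned into a program on partial orders. We choose the names indexed by vertices to be different from the constants of $\Pi$. Every constant of $\Pi_{K_G}$ or $\Pi$ can then be written as $f(\bar v)$, where $\bar v$ consists of zero, one or two vertices and $f$ is one of finitely many tags. For example, $Q_{uv}$ is $Q(u,v)$.

For each predicate $p$ and each sequence of tags, introduce a predicate $p_{f_1\dots f_r}$ whose atoms $p_{f_1\dots f_r}(\bar v_1,\dots,\bar v_r)$ stand for $p(f_1(\bar v_1),\dots,f_r(\bar v_r))$. Replace each rule by all the rules obtained by substituting a tagged tuple of new variables for each of its variables. The input facts, and equality, are defined from $vertex$ and $<$ by nonrecursive rules such as $subClass_{AA}(y,x)\leftarrow x<y$.

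We obtain a program $\Pi^*$ without constants, independent of $G$. Its ground rules are renamed copies of those of $\Pi$, so it derives from $G$ exactly the counterparts of the atoms that $\Pi$ derives from $\Pi_{K_G}$. Note that $<$ is here an input relation, and is only a partial order.

## 4 Finite orders with an extension property

We look for orders in which every conceivable configuration of a few elements occurs. A configuration must specify the lengths of the longest chains between the elements, and these lengths must be allowed to be much smaller than the differences in height.

**Definition 2.** Let $H\in\mathbb N$. An *$H$-space* is a set $S$ with a *level* function $\lambda:S\to\{0,\dots,H\}$ and a function $\ell:S\times S\to\mathbb N\cup\{-\infty\}$ such that

(S1) $\ell(x,y)=0$ iff $x=y$;

(S2) $\ell(x,y)+\ell(y,z)\le\ell(x,z)$;

(S3) $\ell(x,y)\le\lambda(y)-\lambda(x)$.

For $k\ge1$, the space is *$k$-rich* if the following holds. Whenever $Y\subseteq S$ has at most $k$ elements and $Y\cup\{z\}$ is an $H$-space extending $Y$ by a new element, some $x\in S$ has the same level as $z$ and the same values of $\ell$ to and from each member of $Y$.

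We regard a space as a partial order by letting $x<y$ iff $\ell(x,y)\ge1$. In a finite $k$-rich space, $ht(x)=\lambda(x)$. Indeed, (S3) gives $ht(x)\le\lambda(x)$, and by richness every element of positive level $j$ is above an element of level $j-1$.

We now construct a finite $k$-rich $H$-space. Its elements are words, which are longer at higher levels. A word contains complete copies of some words below it, but only small fragments of some words above it. The construction closes up because the size of the fragments needed at level $j$ depends only on the lengths of words at levels below $j$.

**Slots and paths.** A *slot of level $j$* is a tuple $(j,i,e,t)$ with $0\le i\le H$, $1\le e\le|i-j|$ and $1\le t\le k$. It has *target* $i$ and *weight* $e$. It is an *up-slot* if $i>j$ and a *down-slot* if $i<j$.

An *up-path* from level $j$ is a sequence of up-slots in which the first has level $j$ and the level of each later one is the target of its predecessor. Its weight $wt$ is the sum of the weights, and its target is that of its last slot. The empty path $\varepsilon$ has weight $0$ and target $j$. *Down-paths* are defined in the same way. We use $\pi$ for up-paths and $\delta$ for down-paths. Paths have at most $H$ slots. Let $c$ bound both the number of up-paths and the number of down-paths from any level.

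**Words and patterns.** By recursion on $j$ we define a length $m_j$. Put
$$\mu_j=\max(\{0\}\cup\{m_i: i<j\}),\qquad w_j=2^Hc\,(1+kc+kc\mu_j).$$
The positions $0,\dots,m_j-1$ of level $j$ consist of the following disjoint parts:

- the position $0$;
- a block of $m_i$ consecutive positions for each down-slot of level $j$, where $i$ is its target;
- $w_j$ ordered pairs of positions for each up-slot of level $j$.

Let $\Sigma=\{0,\dots,n-1\}$, where $n\ge 2kc+2$ and $n\ge m_j$ for all $j$. In particular, positions can be written as symbols.

A *pattern* is a subset of $\Sigma\times\Sigma$ together with a level. A *word* of level $j$ is a pattern that is a function with domain $\{0,\dots,m_j-1\}$. A pattern is *live* if it contains a pair $(0,\sigma)$ with $\sigma\ne0$.

Let $P$ be a pattern and $s$ a slot of its level, with target $i$. If $s$ is a down-slot whose block starts at position $a$, put
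$$P\langle s\rangle=\{(p,\sigma): 0\le p<m_i,\ (a+p,\sigma)\in P\}.$$
If $s$ is an up-slot, put
$$P[s]=\{(\alpha,\beta): (p,\alpha),(q,\beta)\in P\text{ for some pair }(p,q)\text{ of positions of }s\}\ \cup\ (P\cap\{(0,0)\}).$$
Both are patterns of level $i$. Iterating along a path defines $P\langle\delta\rangle$ and $P[\pi]$. If $P$ is a word, so is $P\langle\delta\rangle$. Three properties follow directly from the definitions:

(P1) Both operations are monotone in $P$.

(P2) Each pair in $P[\pi]$ belongs to $P'[\pi]$ for some $P'\subseteq P$ with $|P'|\le 2^H$.

(P3) If $P$ is a partial function, then $|P[s]|\le|P|$.

**Links and points.** A *link* from a pattern $P$ to a pattern $P'$ is a pair $(\pi,\delta)$ of paths from their respective levels, with the same target, such that
$$P[\pi]\subseteq P'\langle\delta\rangle\quad\text{and}\quad P'\langle\delta\rangle\text{ is live}.$$
Its weight is $wt(\pi)+wt(\delta)$. Let $\ell(P,P')$ be the largest weight of a link, or $-\infty$ if there is none. Clearly $\ell(P,P')$ is monotone in $P'$, and $\ell(P,P'\langle\delta\rangle)+wt(\delta)\le\ell(P,P')$.

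A *point* is a live word $x$ such that, for all paths, including the empty ones:

(V1) if $x\langle\delta\rangle$ is live, then $x\langle\delta\rangle[\pi]$ is a partial function defined at $0$;

(V2) if $x\langle\delta\rangle$ and $x[\pi]$ are live, then $\ell(x\langle\delta\rangle,x[\pi])\ge wt(\delta)+wt(\pi)$.

**Lemma 2.** *Let $P$ be a pattern, $y$ a point and $z$ a word.*

1. *If $y[\pi]$ is live, then $\ell(P,y)+wt(\pi)\le\ell(P,y[\pi])$.*
2. *$\ell(P,y)+\ell(y,z)\le\ell(P,z)$.*

*Proof.* (1) Let $(\pi_1,\delta_1)$ be a link from $P$ to $y$. By (V2) there is a link $(\pi_2,\delta_2)$ from $y\langle\delta_1\rangle$ to $y[\pi]$ of weight at least $wt(\delta_1)+wt(\pi)$. By (P1),
$$P[\pi_1\pi_2]\subseteq y\langle\delta_1\rangle[\pi_2]\subseteq y[\pi]\langle\delta_2\rangle .$$
So $(\pi_1\pi_2,\delta_2)$ is a link from $P$ to $y[\pi]$ of the required weight.

(2) Let $(\pi,\delta)$ be a link from $y$ to $z$. The pattern $y[\pi]$ is defined at $0$ and is contained in a live word, so it is live. By (1),
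$$\ell(P,y)+wt(\pi)+wt(\delta)\le\ell(P,y[\pi])+wt(\delta)\le\ell(P,z\langle\delta\rangle)+wt(\delta)\le\ell(P,z).\qquad∎$$

**Theorem 1.** *For all $H\ge0$ and $k\ge1$, the points form a finite $k$-rich $H$-space.*

*Proof.* There are finitely many words. The weight of a path is at most the difference between its starting level and its target, which gives (S3). A link of weight $0$ between two points exists iff they are equal, and together with (S3) this gives (S1). Lemma 2 gives (S2).

Let $Y$ be a set of at most $k$ points. Let $Y\cup\{z\}$ be an extension with function $\ell^*$, in which $z$ has level $j$. Put
$$L=\{y\in Y:\ell^*(y,z)\ge1\},\qquad U=\{y\in Y:\ell^*(z,y)\ge1\}.$$
By (S3) we can assign distinct slots $s_y$ of level $j$ to the members of $L\cup U$, so that $s_y$ has target $\lambda(y)$ and weight $\ell^*(y,z)$ or $\ell^*(z,y)$, respectively. Let $W$ be the set of live words $y\langle\delta\rangle$ with $y\in Y$. Then $|W|\le kc$.

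*Choosing the fragments.* For each $y\in U$ we find $P_y\subseteq y$, with $|P_y|\le w_j$, such that for every up-path $\pi$ from the level of $y$:

(i) $P_y[\pi]$ is defined at $0$;

(ii) if $v\in W$ has the level of $y[\pi]$ and $P_y[\pi]\subseteq v$, then $y[\pi]\subseteq v$;

(iii) $\ell(u,P_y[\pi])=\ell(u,y[\pi])$ for each $u\in W$ of level less than $j$.

Each condition is secured by retaining certain pairs of $y[\pi]$ in $P_y[\pi]$. For (i), retain the pair at position $0$. For (ii), retain one pair of $y[\pi]\setminus v$ for each $v$ for which there is one.

For (iii), the inequality $\le$ holds by monotonicity. If there is a link from $u$ to $y[\pi]$, take one of largest weight, say $(\pi',\delta')$. Retain the pairs of $y[\pi]$ that give rise to the subset $u[\pi']$ of $y[\pi]\langle\delta'\rangle$. By (V1) and (P3), there are at most $|u|\le\mu_j$ of them. The pattern $u[\pi']$ is defined at $0$ and is contained in a live partial function, so it is live. Hence $(\pi',\delta')$ is still a link from $u$ to $P_y[\pi]$.

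Over all $\pi$, at most $c(1+kc+kc\mu_j)$ pairs have to be retained. By (P2) and (P1), a subset $P_y$ of size at most $w_j$ suffices.

*The new word.* Choose a symbol $\nu\ne0$ different from all the values $y[\pi](0)$ and $y\langle\delta\rangle(0)$ with $y\in Y$; there are at most $2kc$ of these. Define a word $x$ of level $j$ as follows:

- write $\nu$ at position $0$;
- for $y\in L$, copy $y$ into the block of $s_y$;
- for $y\in U$, write the pairs of $P_y$ into the pairs of positions of $s_y$, repeating some if necessary;
- write $0$ everywhere else.

Then $x\langle s_y\rangle=y$ for $y\in L$, and $x[s_y]=P_y$ for $y\in U$. A down-path starting with an unused slot gives a word of zeros. An up-path starting with an unused slot gives $\{(0,0)\}$. Neither is live.

*The word $x$ is a point.* For empty $\delta$, (V1) follows from the description just given, from (i), and from $P_y[\pi]\subseteq y[\pi]$. For nonempty $\delta$, it is inherited from the members of $L$.

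If $\delta$ or $\pi$ is empty, (V2) is witnessed by the link $(\pi,\delta)$. Otherwise liveness forces $\delta=s_y\delta'$ and $\pi=s_{y'}\pi'$, with $y\in L$ and $y'\in U$. The word $u=x\langle\delta\rangle=y\langle\delta'\rangle$ is in $W$, has level less than $j$, and satisfies $\ell(u,y)\ge wt(\delta')$. Also $y'[\pi']\supseteq x[\pi]$ is live. By (iii), Lemma 2 and (S2) for $\ell^*$,
$$\begin{aligned}\ell(u,x[\pi])=\ell(u,y'[\pi'])&\ge\ell(u,y)+\ell(y,y')+wt(\pi')\\&\ge wt(\delta')+\ell^*(y,z)+\ell^*(z,y')+wt(\pi')=wt(\delta)+wt(\pi).\end{aligned}$$

*The point $x$ realizes $z$.* The links $(\varepsilon,s_y)$ for $y\in L$ and $(s_y,\varepsilon)$ for $y\in U$ show that $\ell(v,x)\ge\ell^*(v,z)$ and $\ell(x,v)\ge\ell^*(z,v)$ for all $v\in Y$. It remains to prove the opposite inequalities.

Let $(\pi,\delta)$ be a link from $v$ to $x$. Since $v[\pi](0)\ne\nu$, the path $\delta$ is nonempty. By liveness, $\delta=s_y\delta'$ with $y\in L$. Then $(\pi,\delta')$ is a link from $v$ to $y$, so the original link has weight at most $\ell(v,y)+\ell^*(y,z)\le\ell^*(v,z)$.

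Let $(\pi,\delta)$ be a link from $x$ to $v$. Since $v\langle\delta\rangle(0)\ne\nu$, the path $\pi$ is nonempty. A live word does not contain $(0,0)$, so $\pi=s_y\pi'$ with $y\in U$. By (ii), $(\pi',\delta)$ is a link from $y$ to $v$. The original link therefore has weight at most $\ell^*(z,y)+\ell(y,v)\le\ell^*(z,v)$. ∎

## 5 The limits of Datalog plus stratified negation

To treat levels and chain lengths uniformly, we adjoin to an $H$-space two formal elements $\mathsf{lo}$ and $\mathsf{hi}$, with
$$\ell(\mathsf{lo},x)=\lambda(x),\quad \ell(x,\mathsf{hi})=H-\lambda(x),\quad \ell(\mathsf{lo},\mathsf{hi})=H,\quad \ell(\mathsf{lo},\mathsf{lo})=\ell(\mathsf{hi},\mathsf{hi})=0.$$
All other new values are $-\infty$. By (S3), inequality (S2) remains true. The *profile* $pr(\bar a)$ of a tuple $\bar a=(a_1,\dots,a_r)$ is the matrix $(\ell(a_i,a_j))_{0\le i,j\le r+1}$, where $a_0=\mathsf{lo}$ and $a_{r+1}=\mathsf{hi}$.

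For $d\ge1$ and $p,q\in\mathbb N\cup\{-\infty\}$, we write

- $p\le_d q$ if $p=q$ or $d\le p\le q$;
- $p\equiv_d q$ if $p=q$ or both are at least $d$.

Both relations are extended entrywise to profiles. Both preserve equalities and inequalities between the components of a tuple. The next lemma says that lengthening the long chains of a configuration never prevents it from being extended.

**Lemma 3.** *Let $S$ be an $H$-space with $H\ge2d$, and let $S'$ be a $k$-rich $H'$-space. Let $\bar a$ in $S$ and $\bar b$ in $S'$ have length $r\le k$ and satisfy $pr(\bar a)\le_d pr(\bar b)$. For every $a\in S$ there is $b\in S'$ with $pr(\bar a a)\le_d pr(\bar b b)$.*

*Proof.* If $a=a_i$, take $b=b_i$. Otherwise, with $i,j$ ranging over $0,\dots,r+1$, put
$$f_i=\max_j\big(\ell(b_i,b_j)+\ell(a_j,a)\big),\qquad g_i=\max_j\big(\ell(a,a_j)+\ell(b_j,b_i)\big).$$
We first show that
$$\ell(a_i,a)\le_d f_i\quad\text{and}\quad\ell(a,a_i)\le_d g_i.\tag{1}$$
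The term $j=i$ gives $f_i\ge\ell(a_i,a)$. Suppose that $\ell(a_i,a)<d$, and consider any $j$ with $\ell(a_j,a)\ne-\infty$. By (S2), $\ell(a_i,a_j)<d$, so $\ell(b_i,b_j)=\ell(a_i,a_j)$. By (S2) again, the $j$-th term is at most $\ell(a_i,a)$. Thus $f_i=\ell(a_i,a)$. The argument for $g_i$ is symmetric.

Next, (S2) gives
$$\ell(b_i,b_j)+f_j\le f_i,\qquad g_i+\ell(b_i,b_j)\le g_j,\qquad f_i+g_j\le\ell(b_i,b_j).\tag{2}$$
For the last inequality we use $\ell(a_p,a)+\ell(a,a_q)\le\ell(a_p,a_q)\le\ell(b_p,b_q)$.

Extend $\{b_1,\dots,b_r\}$ by a new element $z$, with $\ell(b_i,z)=f_i$, $\ell(z,b_i)=g_i$ and $\ell(z,z)=0$. The values $f_i,g_i$ agree at indices with the same $b_i$. Condition (S1) follows from (1), and (S2) from (2). Also by (1) and (2), we have $0\le f_0\le H'-g_{r+1}\le H'$, and every choice of $\lambda(z)$ between $f_0$ and $H'-g_{r+1}$ satisfies (S3).

If $\lambda(a)<d$, choose $\lambda(z)=f_0=\lambda(a)$. Then $H'-\lambda(z)\ge H-\lambda(a)\ge d$. If $\lambda(a)\ge d$, choose $\lambda(z)=H'-g_{r+1}$. Then $\lambda(z)\ge f_0\ge\lambda(a)$, and $H-\lambda(a)\le_d H'-\lambda(z)$ by (1). In both cases $pr(\bar aa)\le_d pr(\bar bz)$, and richness provides an element $b$ realizing $z$. ∎

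Lemma 3 shows that a single stratum is monotone with respect to profiles. Negation would destroy this property. Dickson's lemma [7], however, turns monotonicity into invariance beyond a larger threshold, and invariance survives negation. We use the lemma in the following form: every set of profiles of a fixed size has a finite subset such that each member of the set is $\le_d$-above a member of the subset. This follows from the statement for $\mathbb N^m$ by splitting into finitely many cases according to the entries smaller than $d$.

**Proposition 2.** *Let $\Gamma$ be a program without constants, with input predicates $vertex$ and $<$, and with at most $k$ variables in each rule. There is $d\ge1$ with the following property. Let $S,S'$ be finite $k$-rich $H$- and $H'$-spaces with $H,H'\ge2d$, and let $\bar a$ in $S$ and $\bar b$ in $S'$ satisfy $pr(\bar a)\equiv_d pr(\bar b)$. Then, for each predicate $p$, the program derives $p(\bar a)$ from $S$ iff it derives $p(\bar b)$ from $S'$.*

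*Proof.* We argue by induction on the strata. For the input predicates and equality, $d=1$ works. Suppose that $d$ works for all strata below the current one. We claim that, for spaces as in the statement and $p$ in the current stratum,
$$\text{if $p(\bar a)$ is derived from $S$ and $pr(\bar a)\le_d pr(\bar b)$, then $p(\bar b)$ is derived from $S'$.}\tag{3}$$

We use induction on the derivation of $p(\bar a)$, and consider its last rule instance. Since $\bar a$ and $\bar b$ have the same equalities, $\bar b$ determines an assignment in $S'$ to the variables of the head. By repeated use of Lemma 3, extend it to all variables of the rule, keeping its profile $\le_d$-above that of the assignment in $S$. The body atoms of the current stratum then hold in $S'$ by the inner induction. The literals of lower strata, positive or negative, hold by the outer induction, because $\le_d$ implies $\equiv_d$. This proves (3).

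Let $Z_p$ be the set of profiles of all tuples for which $p$ is derived in some finite $k$-rich $H$-space with $H\ge2d$. Choose a finite subset $Z'_p$ as in Dickson's lemma. Let $d'$ exceed $d$ and all entries of the members of $Z'_p$, for all $p$ in the stratum.

Suppose that $p(\bar a)$ is derived and $pr(\bar a)\equiv_{d'}pr(\bar b)$, with $H,H'\ge 2d'$. Take $\beta\in Z'_p$ with $\beta\le_d pr(\bar a)$. At any entry where $pr(\bar a)$ and $pr(\bar b)$ differ, both exceed the entry of $\beta$, which must therefore be at least $d$. Hence $\beta\le_d pr(\bar b)$. Applying (3) to a tuple witnessing $\beta\in Z_p$, we conclude that $p(\bar b)$ is derived. The converse is symmetric, and $d'$ also works for the lower strata. ∎

We can now prove the main result.

**Theorem 2.** *Let $\Pi$ be a stratified Datalog program without order or arithmetic. Suppose that, on each role-free KB whose antecedents all have finite rank, $\Pi$ derives $inrc(C,D)$ whenever $C$ is an antecedent and $\mathbf T(C)\sqsubseteq D$ is in the rational closure. Then there are such a KB, a satisfiable antecedent $C$ and names $D,D'$ such that $\Pi$ derives both $inrc(C,D)$ and $inrc(C,D')$, although the strict inclusions entail $C\sqcap D\sqcap D'\sqsubseteq\bot$.*

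*In particular, no such program defines the rational closure on role-free KBs.*

*Proof.* Let $k\ge2$ bound the number of variables in the rules of $\Pi^*$, and take $d$ from Proposition 2. Choose any $i,j$ with $d\le i<j$, and put $H=j+2d$. By Theorem 1 there is a finite $k$-rich $H$-space. Let $G$ be its partial order. By richness, $G$ has incomparable elements $x$ and $y$ of heights $i$ and $j$.

By Proposition 1 and the hypothesis, $\Pi$ derives $inrc(Q_{xy},N_y)$ and $inrc(Q_{yx},N_y)$ from $\Pi_{K_G}$. The second atom corresponds to the atom $inrc_{QN}(y,x,y)$ of $\Pi^*$. The numbers $i$, $j$, $H-i$ and $H-j$ are all at least $d$, so
$$pr(y,x,y)\equiv_d pr(x,y,x).$$
Hence $\Pi$ also derives $inrc(Q_{xy},N_x)$.

The strict inclusions of $K_G$ entail $Q_{xy}\sqcap N_x\sqcap N_y\sqsubseteq\bot$. The concept $Q_{xy}$ has finite rank. By Lemma 1, it is satisfiable, and the closure does not contain both conclusions. ∎

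Theorem 2 applies to every inference relation that extends the rational closure on these KBs without drawing contradictory conclusions, such as the lexicographic closure [17]. The error is not confined to conflicts between nearby ranks: in the proof, $j$ can be arbitrarily larger than $i$.

The same argument gives an exact description of the definable properties of ranks. Call $R\subseteq\mathbb N^r$ *definable* if some program has a predicate $p$ with the following behaviour. On each role-free KB whose antecedents all have finite rank, and for all antecedents $C_1,\dots,C_r$, it derives $p(C_1,\dots,C_r)$ iff $(rank(C_1),\dots,rank(C_r))\in R$.

**Theorem 3.** *A set $R\subseteq\mathbb N^r$ is definable iff there is $d$ such that membership of $(n_1,\dots,n_r)$ in $R$ depends only on $(\min(n_1,d),\dots,\min(n_r,d))$.*

*Proof.* Suppose that $\Pi$ defines $R$. Apply Proposition 2 to $\Pi^*$, with $k\ge r$. Given two tuples of numbers with the same truncation at $d$, let $H$ exceed all their entries by $2d$. A finite $k$-rich $H$-space contains antichains $\bar a$ and $\bar b$ with these tuples as heights, and $pr(\bar a)\equiv_d pr(\bar b)$. So $p(A_{a_1},\dots,A_{a_r})$ is derived iff $p(A_{b_1},\dots,A_{b_r})$ is. By Proposition 1, both tuples are in $R$ or neither is.

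Conversely, Lemma 1 shows that $X_{i+1}$ is defined from $X_i$ by rules without negation. With $d$ copies of these rules we define $X_0,\dots,X_d$. Membership in $R$ is then a Boolean combination of conditions $C_t\in X_i$. ∎

Thus neither having equal ranks, nor having a smaller rank, nor having even rank is definable. The necessity argument applies directly to the heights of elements in finite partial orders. It also covers first-order logic with transitive closure, whose formulas translate into stratified programs.

## 6 Eliminating the integers for graded hierarchies

The KBs used above have multiple inheritance along chains of very different lengths. We show that some irregularity of this kind is necessary for role-free counterexamples.

On the satisfiable antecedents of $K$, let $\succeq$ be the reflexive and transitive closure of the relation $\{(C,D):K\models\mathbf T(C)\sqsubseteq D\}$, and let $\succ$ be its strict part. We say that $C$ *covers* $D$ if $C\succ D$ and nothing lies strictly between them. Let $depth(C)$ be the length of a longest $\succ$-chain descending from $C$. We call $K$ *graded* if $depth(C)=depth(D)+1$ whenever $C$ covers $D$. This includes single inheritance, where each antecedent covers at most one antecedent up to equivalence.

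**Lemma 4.** *In a role-free KB, every satisfiable antecedent $C$ has $rank(C)\le depth(C)$.*

*Proof.* We use induction on $i=depth(C)$. Let $\tau$ be the set of names $D$ with $K\models\mathbf T(C)\sqsubseteq D$. It contains $C$ and $\top$, is closed under the strict inclusions, and does not clash.

Let $D\in\tau\cap X_i$. If $C\succ D$, then $rank(D)<i$ by induction, a contradiction. So both $C\succeq D$ and $D\succeq C$. In any model where $C$ is nonempty, the typical instances of $C$ and of $D$ therefore have the same degree. Hence $K\models\mathbf T(C)\sqsubseteq\mathbf T(D)$; this is the Loop rule of [15]. It follows that $\tau$ is closed under the defaults of $D$. Thus $cl_{X_i}(C)\subseteq\tau$, and $C$ is not exceptional for $K[X_i]$. ∎

**Theorem 4.** *A stratified Datalog program without order or arithmetic defines the rational closure on graded role-free KBs.*

*Proof.* By [9, Theorem 2], a program without negation decides instance checking under rational entailment. Add a parameter $C$ for the hypothesis that a new individual is a typical $C$, as in the subsumption calculus of [9, Section 4]. The resulting program determines the unsatisfiable antecedents and the entailed inclusions $\mathbf T(C)\sqsubseteq D$.

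With stratified negation we can then define $ant(C)$ for antecedents, $stage(I)$ for satisfiable antecedents, $first(I)$ for those of depth $0$, and $next(I,J)$ for "$J$ covers $I$". We add the following rules:
$$\begin{aligned}
act(C,I)&\leftarrow ant(C),\ first(I)\\
act(C,J)&\leftarrow next(I,J),\ act(C,I),\ exc(C,I)\\
in(C,C,I)&\leftarrow ant(C),\ stage(I)\\
in(C,A,I)&\leftarrow ant(C),\ stage(I),\ top(A)\\
in(C,B,I)&\leftarrow in(C,A,I),\ subClass(A,B)\\
in(C,B,I)&\leftarrow in(C,A,I),\ in(C,A',I),\ subConj(A,A',B)\\
in(C,B,I)&\leftarrow in(C,A,I),\ subTyp(A,B),\ act(A,I)\\
exc(C,I)&\leftarrow in(C,A,I),\ bot(A)\\
inrc(C,D)&\leftarrow in(C,D,I),\ \mathit{not}\ exc(C,I)\\
inrc(C,D)&\leftarrow ant(C),\ cls(D),\ \mathit{not}\ stage(C)
\end{aligned}$$
Since $K$ is graded, induction on $i=depth(I)$ shows that $act(C,I)$ holds iff $C\in X_i$, and that $in(C,D,I)$ holds iff $D\in cl_{X_i}(C)$.

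By Lemmas 1 and 4, the antecedents of infinite rank are exactly the unsatisfiable ones, and the last rule handles them. By the same lemmas, the depths form an initial segment of $\mathbb N$ containing all finite ranks of antecedents. The other rule for $inrc$ fires iff $D\in cl_{X_i}(C)$ for some depth $i\ge rank(C)$. These sets decrease with $i$, so this is equivalent to membership at $i=rank(C)$. ∎

Unstratified negation is another way to avoid the integers. For role-free KBs, the complements of the $X_i$ are the stages of a positive induction in least fixed-point logic. By the stage comparison theorem [19], the relation $rank(C)\le rank(D)$ is definable in that logic, and so is the closure. By [21], the closure is then definable under the well-founded semantics. Theorem 2 therefore shows that the rational closure separates stratified from well-founded Datalog.

## 7 Related Work

The closest work is [9], which builds on Krötzsch's materialization calculi [16]. Krötzsch proves lower bounds on the arity of calculi for classical reasoning tasks. For the rational closure, Theorem 2 excludes programs of every arity and with any number of strata. Polynomial procedures for the closure are also given for nominal safe $\mathcal{ELO}_\bot$ in [4] and for DL-Lite in [3]. These compute the ranks by an explicit iteration around a classical reasoner. We are not aware of an earlier inexpressibility result for the rational closure in stratified Datalog.

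Dahlhaus [6] and Kolaitis [12] separate stratified Datalog from fixed-point logic using game trees, and Grädel and McColm [10] obtain finer hierarchies. The game-tree argument exploits unbounded alternation of quantifiers. That is not the obstacle here, since each condition $rank(C)\ge i$ is definable without negation. Kolaitis and Papadimitriou [13] use the comparison of shortest-path distances as an example of an inflationary query outside Datalog. Our reduction calls for longest chains in an acyclic structure, where reachability already gives the program a partial order of unbounded height.

The transfer of derivations in Proposition 2 is an existential pebble game argument in the sense of Kolaitis and Vardi [14]. Extension axioms are used to collapse fixed-point logic in [1], where there are only finitely many types of tuples of each length. In our spaces the number of types grows with $H$, and Dickson's lemma takes the place of finiteness. A similar argument gives termination for Datalog with gap-order constraints [20]. The formulas in Lemma 3 are the usual Katětov extension for metric spaces [11], with the triangle inequality reversed.

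Finding finite models of extension axioms in the presence of forbidden configurations is a known problem, with triangle-free graphs as the main example [5]. A recent preprint [22] proves that Fraïssé limits of hereditary free amalgamation classes in finite relational languages are pseudofinite. Our spaces do not amalgamate freely, since $x<y$ and $y<z$ force $x<z$, and we have given a direct construction instead.

## 8 Conclusions

We have shown that rational entailment and rational closure differ in the rule languages they require, although both are tractable in $\mathcal{SROEL}(\sqcap,\times)^{\mathbf R}\mathbf T$ on simple KBs. Rational entailment is definable in plain Datalog. Without order or arithmetic, stratified negation defines neither the closure nor any refinement that avoids contradictory conclusions, even for role-free KBs. For these KBs the closure becomes definable with a counter, with well-founded negation, or under the assumption of a graded hierarchy.

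Our counterexamples are very large, and the use of Dickson's lemma gives no explicit bound on the threshold $d$. It remains open how many ranks a program of a given size can handle correctly on all role-free KBs.
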